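# Sharp characterizations of the local minimizers of an exact penalty function

Claude

*Autonomous unpublished manuscript*

Coleman and Conn characterized a local minimizer of the $\ell_1$ exact penalty function by $2^m$ nonlinear programs, where $m$ is the number of active constraints. We determine which of these programs can be discarded once the first derivatives are known. At a first-order point of a continuously differentiable problem, with a multiplier set of dimension $r$, at most $1+O(2^r r\log (r+1))$ programs are needed, whatever the value of $m$. No constraint qualification is assumed, and $2^r$ programs may be necessary.

For quadratic data in $n$ variables and fixed $m$, we also give conditions of order $O(n^m)$ that are both necessary and sufficient. For each fixed $m\ge2$ this order is best possible up to a constant factor, even when the active gradients are linearly independent.

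*Key words:* Nonlinear Programming, Exact Penalty Function, Optimality Conditions, Borsuk Number, Łojasiewicz Exponent.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi_i(x)\ge0\ \ (i\in M_1),\qquad \phi_i(x)=0\ \ (i\in M_2),\tag{1}$$

defined by finitely many continuous functions on $\mathbf R^n$. For a fixed $\mu>0$, its exact penalty function is

$$p(x)=\mu f(x)-\sum_{i\in M_1}\min(0,\phi_i(x))+\sum_{i\in M_2}|\phi_i(x)|.\tag{2}$$

Suppose that $m$ constraints vanish at $x^0$. Coleman and Conn [4, Theorem 1] proved that $x^0$ is a local minimizer of $p$ exactly when it is a local minimizer of $2^m$ nonlinear programs, one for each choice of signs of these constraints. From this they derived second-order conditions, using linear independence for the necessary ones.

Later work removed that assumption [2, 10, 17]. A related line of research asks when one multiplier is enough [1, 14]. Second-order conditions characterize quadratic growth, but they leave a borderline case undecided. Our subject is the exact characterization: how many of the programs must be examined, and to what order? We prove the following.

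(1) Unless first derivatives already decide the question, the least number of programs is a Borsuk partition number of the multiplier set (Theorem 1 and Corollary 1). The theorem of [4] is the special case in which no derivatives are used.

(2) This number is bounded in terms of the dimension $r$ of the multiplier set alone. One randomly chosen program exposes a non-minimal first-order point with probability at least $2^{-r}$, and this constant is sharp (Theorem 2).

(3) For polynomial data, one growth condition of explicit order is necessary and sufficient (Theorem 3). For quadratic data and fixed $m$, the order is $O(n^m)$.

(4) For quadratic data and each fixed $m\ge2$, order $\Omega(n^m)$ is needed (Theorem 4). Coleman and Conn found a non-minimizer with no descent direction. Ours have no polynomial descent curve of degree below a constant times $n^m$.

The principal new results are Theorems 1, 2 and 4. The sources of the methods are given in the remarks that close each section.

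## 2. Necessary and sufficient families of programs

We begin with some notation. Let $A=\{i\mid\phi_i(x^0)=0\}$ and $m=|A|$. For $i\in A$ put

$$[b_i^-,b_i^+]=\begin{cases}[-1,0],& i\in M_1,\\ [-1,1],& i\in M_2,\end{cases}\qquad\qquad B=\prod_{i\in A}[b_i^-,b_i^+].$$

Let $g$ be $\mu f$ plus the sum of $\operatorname{sgn}(\phi_i(x^0))\,\phi_i$ over the constraints violated at $x^0$. Near $x^0$ we have

$$p(x)=\max_{\lambda\in B}L(x,\lambda),\qquad L(x,\lambda)=g(x)+\sum_{i\in A}\lambda_i\phi_i(x).\tag{3}$$

For $\sigma\in\{+,-\}^A$, the corresponding program of [4] is

$$P(\sigma):\qquad\text{minimize } g+\sum_{i\in A}b_i^{\sigma_i}\phi_i\quad\text{on}\quad R_\sigma=\{x\mid\sigma_i\phi_i(x)\ge0,\ i\in A\}.$$

Its objective agrees with $p$ on $R_\sigma$ near $x^0$.

Call a subspace $E\subset\mathbf R^n$ *admissible* if $g$ and the $\phi_i$, $i\in A$, are differentiable along $E$ near $x^0$, with partial gradients $\nabla_E$ that are continuous at $x^0$. The subspace $\{0\}$ is always admissible, and $\mathbf R^n$ is admissible for continuously differentiable data. Fix such an $E$ and define the polytope of multipliers

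$$\Lambda=\{\lambda\in B\mid\nabla_EL(x^0,\lambda)=0\}.$$

A vector $y\in\mathbf R^n$ is *critical* if $y^{\mathrm T}\nabla_EL(x^0,\lambda)\le0$ for all $\lambda\in B$. If only $y=0$ is critical, then $E=\mathbf R^n$ and $x^0$ is a strict local minimizer by a first-order expansion.

We say that $\sigma$ *covers* $\lambda$ if $\lambda_i\ne b_i^{-\sigma_i}$ for every $i$. Thus, whenever $\lambda_i$ is an endpoint of its interval, $\sigma_i$ names that endpoint. A set $\Sigma$ of sign vectors is a *cover* if each $\lambda\in\Lambda$ is covered by a member of $\Sigma$. It is enough to check the vertices of $\Lambda$, because a sign vector that covers $v$ also covers every convex combination in which $v$ has positive weight.

**Theorem 1.** *Let the functions in (1) be continuous, and let $E$ be admissible.*

(i) *If $\Sigma$ is a cover, then $x^0$ is a local minimizer of $p$ if and only if $\Lambda\neq\emptyset$ and $x^0$ is a local minimizer of $P(\sigma)$ for all $\sigma\in\Sigma$. The same holds for strict local minimizers.*

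(ii) *Suppose that there is a nonzero critical vector, and let $\lambda\in\Lambda$. Then $g$ and the $\phi_i$, $i\in A$, can be replaced by polynomials with the same values and partial gradients at $x^0$ so that $x^0$ is not a local minimizer of $p$, but is a local minimizer of every $P(\sigma)$ for which $\sigma$ does not cover $\lambda$.*

**Proof.** (i) For $z$ near $x^0$, let $F(z)$ be the face of $B$ on which $\lambda_i=b_i^{\operatorname{sgn}\phi_i(z)}$ whenever $\phi_i(z)\ne0$. The directional derivative of $p$ along $y\in E$ is

$$p'(z;y)=\max_{\lambda\in F(z)}y^{\mathrm T}\nabla_EL(z,\lambda).$$

Taking $-y$ to be the shortest of these gradients, we see that for $c\geq 0$,

$$p'(z;y)\ge-c|y|\ \text{ for all }y\in E\quad\Longrightarrow\quad\min_{\lambda\in F(z)}|\nabla_EL(z,\lambda)|\le c.\tag{4}$$

With $z=x^0$ and $c=0$, this shows that $\Lambda\ne\emptyset$ at a local minimizer. The rest of the necessity is immediate.

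Now let $\lambda^0\in\Lambda$. Choose $c>0$ so that $|\nabla_EL(x^0,\cdot)|>2c$ on every face of $B$ that misses $\Lambda$. Choose $\varrho>0$ so that, on the closed ball of radius $2\varrho$ about $x^0$, formula (3) holds and

$$|\nabla_EL(z,\lambda)-\nabla_EL(x^0,\lambda)|\le c/2\qquad(\lambda\in B).$$

For $|x-x^0|<\varrho$, let $x'$ minimize $p(z)+c|z-x|$ over $z\in x+E$ with $|z-x|\le\varrho$. Then

$$p(x')+c|x'-x|\le p(x).\tag{5}$$

Since $p(x')\ge L(x',\lambda^0)\ge L(x,\lambda^0)-\frac c2|x'-x|$, we obtain

$$\tfrac c2|x'-x|\le p(x)-L(x,\lambda^0).$$

The right side tends to $0$ as $x\to x^0$, and hence $x'\to x^0$.

For $x$ close to $x^0$ the bound $|z-x|\le\varrho$ is therefore inactive, and (4) applies at $x'$. It gives $\lambda\in F(x')$ with $|\nabla_EL(x^0,\lambda)|\le 3c/2$. By the choice of $c$, the face $F(x')$ meets $\Lambda$, so it contains a vertex $v$ of $\Lambda$. Consequently

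$$x'\in R_\sigma\quad\text{for every }\sigma\text{ that covers }v.\tag{6}$$

Some such $\sigma$ belongs to $\Sigma$. Thus $p(x')\ge p(x^0)$, and (5) gives $p(x)\ge p(x^0)$. In the strict case, equality forces $x=x'=x^0$.

(ii) Take $x^0=0$ and $a_i=\nabla_E\phi_i(0)$. Let $s_i=\pm1$ if $\lambda_i=b_i^\pm$, and $s_i=0$ otherwise. Let $y$ be a critical unit vector. Then $\sum_i(\lambda_i'-\lambda_i)a_i^{\mathrm T}y\le0$ for all $\lambda'\in B$. Hence $s_ia_i^{\mathrm T}y\ge0$ for all $i$, and $a_i^{\mathrm T}y=0$ when $s_i=0$.

Write $t=y^{\mathrm T}x$ and $w=x-ty$, and define

$$\tilde\phi_i=a_i^{\mathrm T}x+s_it^2,\qquad \tilde g=g(0)-\sum_i\lambda_i\tilde\phi_i+|w|^2-t^5.$$

These have the required values and partial gradients, and

$$\tilde p(x)-\tilde p(0)=|w|^2-t^5+\max_{\lambda'\in B}\sum_i(\lambda_i'-\lambda_i)\tilde\phi_i(x).$$

The maximum is nonnegative, and it vanishes at $x=ty$ for $t>0$. So $0$ is not a local minimizer.

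If $x$ is small and $\tilde p(x)<\tilde p(0)$, then $t>0$ and $|w|<t^{5/2}$. For $s_i\ne0$ it follows that

$$s_i\tilde\phi_i(x)\ge t^2-|a_i|t^{5/2}>0.$$

Such an $x$ lies in $R_\sigma$ only if $\sigma$ covers $\lambda$. ∎

For $E=\{0\}$ we have $\Lambda=B$, the only cover consists of all $2^m$ sign vectors, and part (i) is [4, Theorem 1].

To count the programs in general, give $\mathbf R^A$ the norm $\max_i|\lambda_i|/(b_i^+-b_i^-)$. Let $\beta(\Lambda)$ be the least number of parts of diameter less than $1$ into which the vertex set of $\Lambda$ can be divided.

**Corollary 1** (exact number of programs). *Suppose that $\Lambda\ne\emptyset$ and that there is a nonzero critical vector. A family of programs $P(\sigma)$ characterizes local minimality, for all data with the given values and partial gradients, if and only if its sign vectors form a cover. The smallest such family has $\beta(\Lambda)$ members. In particular, one program suffices exactly when no $\lambda_i$ attains both of its endpoints on $\Lambda$.*

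**Proof.** The first statement is Theorem 1. A set of vertices has diameter less than $1$ exactly when no coordinate attains both endpoints on it, that is, when one sign vector covers all of it. ∎

For $\gamma>1$ and $R\subset\mathbf R^n$, put

$$\kappa_\gamma(R)=\liminf_{x\to x^0,\ x\in R\setminus\{x^0\}}\frac{p(x)-p(x^0)}{|x-x^0|^\gamma},\qquad\kappa_\gamma=\kappa_\gamma(\mathbf R^n).$$

The value is $+\infty$ if $x^0$ is isolated in $R$.

**Corollary 2** (conditions of any order). *If $\Lambda\ne\emptyset$ and $\Sigma$ is a cover, then $\kappa_\gamma=\min_{\sigma\in\Sigma}\kappa_\gamma(R_\sigma)$.*

**Proof.** Clearly $\kappa_\gamma$ is at most the minimum. Let $\theta$ be a real number below the minimum. Near $x^0$ the function $\theta|\cdot-x^0|^\gamma$ has Lipschitz constant less than $c$. By (5) and (6),

$$p(x)-p(x^0)\ge\theta|x'-x^0|^\gamma+c|x'-x|\ge\theta|x-x^0|^\gamma.\qquad∎$$

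Small covers can be found by rounding. For $\lambda\in B$, let $\sigma(\lambda)_i$ name the endpoint nearer to $\lambda_i$, with ties resolved as $+$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\Lambda$ be nonempty and of dimension $r$.*

(i) *Suppose that $x^0$ is not a local minimizer of $p$, and draw $\lambda$ uniformly from $\Lambda$. With probability at least $2^{-r}$, the point $x^0$ is not a local minimizer of $P(\sigma(\lambda))$.*

(ii) *If $r=0$, then $\beta(\Lambda)=1$. If $r\ge1$, then*

$$\beta(\Lambda)\le\big\lceil2^{r+1}r\ln(1+4r^2)\big\rceil.$$

*For $0<\eta<1$, rounding at least $2^{r+1}\big(r\ln(1+4r^2)+\ln(1/\eta)\big)$ independent uniform multipliers gives a cover with probability at least $1-\eta$.*

(iii) *For all $m\ge r\geq 0$ there are gradients for which $2^r$ programs are necessary. For these, no random choice of one program based on values and gradients can guarantee a probability above $2^{-r}$ in* (i).

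**Proof.** Let $\Lambda^\circ$ be the relative interior of $\Lambda$. For $v\in\Lambda$, put $G(v)=\frac12(v+\Lambda^\circ)\subset\Lambda$. If $v_i=b_i^+$, then $\lambda_i>b_i^-$ on $\Lambda^\circ$, so the $i$th coordinate exceeds the midpoint of its interval throughout $G(v)$. The case $v_i=b_i^-$ is symmetric. Hence $\sigma(\lambda)$ covers $v$ for all $\lambda\in G(v)$. The set $G(v)$ has relative volume $2^{-r}$.

(i) Take $x_j\to x^0$ with $p(x_j)<p(x^0)$. Along a subsequence the vertex $v$ in (6) is constant. By (5) and (6), $x^0$ is not a local minimizer of $P(\sigma)$ for any $\sigma$ that covers $v$.

(ii) The case $r=0$ is clear. For $r\ge1$, place the origin of the affine hull of $\Lambda$ at its centroid. Minkowski's inclusion $-\Lambda\subset r\Lambda$ (see [19]) gives $\Lambda\subset rS$, where $S=\Lambda\cap(-\Lambda)$.

Take a maximal $\frac1{2r}$-separated set $v^1,\dots,v^M$ in $\Lambda$, in the norm with unit ball $S$. Comparing volumes gives $M\le(1+4r^2)^r$. Every $v\in\Lambda$ satisfies $v^j-v\in\frac1{2r}\Lambda$ for some $j$, and then

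$$G_j:=\tfrac12\Big(v^j+\big(1-\tfrac1{2r}\big)\Lambda^\circ\Big)\subset G(v).$$

Each $G_j$ has relative volume at least $2^{-r-1}$. The probability that $k\ge1$ samples miss some $G_j$ is therefore less than $M\exp(-k2^{-r-1})$. Both assertions follow.

(iii) Take equality constraints, $n=m-r+1$, $E=\mathbf R^n$ and $\nabla g=0$. Let $r$ of the constraint gradients vanish and the others be independent. Then $\Lambda=[-1,1]^r\times\{0\}$, and a nonzero critical vector exists.

Each sign vector covers exactly one of the $2^r$ vertices. Under any distribution of sign vectors, some vertex is thus covered with probability at most $2^{-r}$. Now apply Theorem 1(ii). ∎

**Remarks.** (1) For smooth data, (5) and (6) are a form of identifiability in the sense of Drusvyatskiy and Lewis [8]. That theory leads to one program for each vertex of $\Lambda$, a number that is unbounded already for $r=2$. Under linear independence, the reduction to one program is known, also for more general piecewise smooth functions [9]. The new points are the description of all sufficient families and the bound independent of $m$.

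(2) The half-size copies $G(v)$ come from Danzer and Grünbaum [6]. The proof of Theorem 2(ii) is a standard random covering argument. Covering estimates of this order, with better constants, are due to Rogers and Zong [18].

(3) Removing the factor $r\log r$ is a classical geometric problem. Let $X$ be a finite set of diameter $1$ in an $r$-dimensional normed space. Choose a spanning family of functionals of norm $1$ that includes a norming functional for each diametral pair. After translation they embed $X$ in a section $\Lambda$ of $[-1,0]^m$ of dimension at most $r$, and every such section is a multiplier set. A cover of $\Lambda$ divides $X$ into parts of smaller diameter. So the assertion that $\beta(\Lambda)\le2^r$ always holds is equivalent to the Boltyanski–Gohberg conjecture [3] for finite sets.

## 3. Necessary and sufficient conditions of finite order

Second-order theory says that $\kappa_2\ge0$ is necessary and that $\kappa_2>0$ is sufficient. For polynomial data, a higher order leaves no undecided case.

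**Theorem 3.** *Let the functions in (1) be polynomials of degree at most $d$, where $d\ge2$, and put*

$$D=\max_{0\le k\le\min(m,n-1)}\binom{n-1}{k}d^{\,k+1}(d-1)^{n-1-k}.$$

*Then $x^0$ is a local minimizer of $p$ if and only if $\kappa_D\ge0$. It is a strict local minimizer if and only if $\kappa_D>0$. For $d=2$ and fixed $m$, we have $D=O(n^m)$.*

We use the two-homogeneous Bézout theorem [15]. It states that a square system on $\mathbf C^a\times\mathbf C^b$, with bidegrees at most $(d_j,e_j)$, has no more isolated solutions than the coefficient of $X^aY^b$ in $\prod_j(d_jX+e_jY)$.

**Proof.** Assume that $x^0=0$ and $p(0)=0$. Let $q(t)$ be the minimum of $p$ on $\{\|x\|_\infty=t\}$. This function is semialgebraic, so for small $t>0$ it is identically zero or has a constant sign. It suffices to prove that $|q(t)|\ge ct^D$, for some $c>0$, in the latter case.

Let $\theta$ be the coefficient vector of $g$ and the $\phi_i$, $i\in A$, regarded as polynomials of degree at most $d$. Denote its actual value by $\theta^0$. Define $q_\theta(t)$ by means of (3). It is continuous in $\theta$.

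At a point where $q=q_\theta(t)$ is attained, some coordinates equal $\pm t$. The remaining ones, $\xi\in\mathbf R^\nu$ with $\nu\le n-1$, lie in $(-t,t)$. Let $K$ index the $k\le m$ functions $\phi_i$ that vanish there, and put $h=g+\sum_{i\in A\setminus K}b_i^{\operatorname{sgn}\phi_i}\phi_i$, with the signs taken at that point. By (4) there is $\lambda\in\mathbf R^K$ with

$$\phi_i=0\ \ (i\in K),\qquad h=q,\qquad\nabla_\xi\Big(h+\sum_{i\in K}\lambda_i\phi_i\Big)=0.\tag{7}$$

Only finitely many systems (7) arise. Fix one, and let $Z$ be its complex solution set in the variables $(\theta,t,\xi,\lambda,q)$. The equations can be solved for the constant terms of the $\phi_i$ with $i\in K$, for the coefficients of the $\xi_j$ in $g$, and for $q$. Hence $Z$ is irreducible, of dimension $\dim\theta+1$.

Project $Z$ to the variables $(\theta,q)$. If the projection is not dominant, a nonzero polynomial in $(\theta,q)$ vanishes on $Z$. If it is dominant, its generic fibre is finite. That fibre is defined by $k+1$ equations of bidegree at most $(d,0)$ and $\nu$ of bidegree at most $(d-1,1)$ in the groups $(t,\xi)$ and $\lambda$. It therefore has at most

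$$\binom\nu k d^{\,k+1}(d-1)^{\nu-k}\le D$$

points, so $t$ has degree at most $D$ over $\mathbf C(\theta,q)$. In both cases a nonzero polynomial $\Phi(\theta,t,q)$ with $\deg_t\Phi\le D$ vanishes on $Z$.

Choose a real $\theta^1$ so that none of the finitely many polynomials $\Phi(\theta^0+\varepsilon\theta^1,t,q)$ is identically zero. For each, let $\Phi_0(t,q)$ be the coefficient of the lowest power of $\varepsilon$ that occurs. Fix $t$, and let $\varepsilon\to0$ along a sequence on which the system (7) does not change. This shows that $\Phi_0(t,q(t))=0$ for one of the $\Phi_0$.

Write $\Phi_0=q^j\big(a(t)+q\Psi(t,q)\big)$, where $a\not\equiv0$ and $\deg a\le D$. If $t$ is small and $q(t)\ne0$, then

$$c_1t^D\le|a(t)|\le c_2|q(t)|,$$

with positive constants valid for all the $\Phi_0$. ∎

**Remarks.** (1) By Corollary 2, the condition need only be tested on the programs of a cover.

(2) Theorem 3 adapts an idea of Kollár [11], who used a count of critical points to bound the growth exponent of a maximum of polynomials at a strict minimum. The numbers that occur are algebraic degrees of the kind computed in [16]. The proof above also treats points that are not minimizers.

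## 4. Non-minimal high-order points

The number $D$ counts complex critical points, and one might expect it to be much too large near a real minimizer. For a quadratic objective and linear constraints, order two suffices [5]. Error bounds with exponents independent of $n$ hold for a single quadratic [13] and for a fixed number of convex quadratics [20]. Nevertheless, Theorem 3 has the correct order for quadratic data as soon as $m\ge2$.

**Theorem 4.** *For each $m\ge2$ there is a constant $c_m$ with the following property. Let $N\ge3$ be odd, let $n\ge c_mN$ and $\delta=\pm1$, and put $D_N=N^{m-2}(N+1)^2$. There is a problem (1) in $n$ variables, with a quadratic objective and $m$ quadratic equality constraints, and a feasible point $x^0$, such that for every $\mu>0$:*

(i) *the constraint gradients are linearly independent, the multiplier is zero, and the reduced Hessian is positive semidefinite with nullity one;*

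(ii) *$x^0$ is a strict local minimizer of $p$ if $\delta=1$, and is not a local minimizer if $\delta=-1$;*

(iii) *$\kappa_\gamma=0$ for $1<\gamma<D_N$;*

(iv) *no polynomial curve $x(t)$ of degree less than $D_N/2$, with $x(0)=x^0$, satisfies $p(x(t))<p(x^0)$ for all small $t>0$.*

*Consequently, for quadratic data and fixed $m\ge2$, the least order for which either equivalence in Theorem 3 always holds is $\Theta(n^m)$.*

We construct the Lagrangian first, and read off the problem from it. Let $\lambda\in\mathbf R^m$ vary near $\lambda^0=(0,\dots,0,1)$, and write

$$\rho=|\lambda|,\qquad\omega=\lambda/\rho,\qquad u=1-\rho^2.$$

Call a function *representable of size $k$* if it has the form

$$\Gamma(\lambda)=a(\lambda)-b(\lambda)^{\mathrm T}M(\lambda)^{-1}b(\lambda),$$

where $a$, $b$ and the symmetric $k\times k$ matrix $M$ are affine in $\lambda$, and $M(\lambda^0)$ is positive definite. Positive multiples and sums of such functions are representable, and sizes add under summation. The restriction $M(\lambda^0)\succ0$ is the main difficulty. The next three claims provide enough functions in spite of it.

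A *word* of length $\ell$ and width $k$ is a product $Q_\ell(\lambda)\cdots Q_1(\lambda)$ of $k\times k$ matrices that are linear in $\lambda$ and satisfy $Q_j^{\mathrm T}Q_j=\rho^2I$. An *entry* of the word is a function $e'^{\mathrm T}Q_\ell\cdots Q_1e$, where $e$ and $e'$ are fixed unit vectors.

**Claim 1.** *Let $\ell\ge1$, $0\le j\le\ell$ and $j\equiv\ell\pmod 2$. On the unit sphere, some positive multiple of $\omega_i^{\,j}$ is an entry of a word of length $\ell$ and width $2^m$.*

**Proof.** Left multiplication by the generators of a Clifford algebra gives $m$ anticommuting, skew-symmetric, orthogonal matrices of order $2^m$. Call them $Z$ and $J_l$, $l\ne i$. Put $Q=\lambda_iI+\sum_{l\ne i}\lambda_lJ_l$, so that $Q^{\mathrm T}Q=\rho^2I$. For a unit vector $e$ and $\theta\in\mathbf R^{\ell+1}$, define

$$T_\theta=e^{\mathrm T}Z\exp(\theta_\ell Z)\,Q\exp(\theta_{\ell-1}Z)\,Q\cdots Q\exp(\theta_0Z)\,e.$$

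The constant orthogonal factors can be absorbed into the $\ell$ copies of $Q$, so $T_\theta$ is an entry of a word.

On the unit sphere $Q=\cos\vartheta\,I+\sin\vartheta\,J$, where $\cos\vartheta=\omega_i$ and where $J$ and $Z$ multiply like two of the quaternion units. Since $J$, $Z$ and $JZ$ are skew, $T_\theta$ is the real part of the corresponding quaternion product. It is a form of degree $\ell$ in $(\cos\vartheta,\sin\vartheta)$. It is even in $\sin\vartheta$, because conjugation by $Z$ reverses $J$ and preserves real parts.

Hence $T_\theta$ lies in the span $\mathcal T$ of the functions $\cos(\ell-2k)\vartheta$, $0\le k\le\ell$. At $\theta=0$ we have

$$T_0=0,\qquad\frac{\partial T_\theta}{\partial\theta_k}=\operatorname{Re}\big(ZQ^{\ell-k}ZQ^k\big)=-\cos(\ell-2k)\vartheta.$$

The map $\theta\mapsto T_\theta\in\mathcal T$ is thus a submersion at $0$, and its image contains a neighbourhood of $0$. Finally, $\cos^j\vartheta\in\mathcal T$. ∎

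A product of two entries is again an entry, as one sees by using the factors $Q_j\otimes I$ and $I\otimes Q_j'$. The lengths add and the widths multiply.

**Claim 2.** *For each $\ell$ there is an analytic function $w(u)$, with $w(0)>0$, that has the following property. If $T$ is a real multiple of an entry of a word of length $\ell$ and width $k$, then $\alpha(u)+w(u)T(\omega)$ is representable of size $(\ell+1)k$ for some analytic $\alpha$.*

**Proof.** Let $M(\lambda)$ be the matrix of the form

$$3\sum_{j=0}^\ell|v_j|^2-2\sum_{j=1}^\ell v_j^{\mathrm T}Q_j(\lambda)v_{j-1}.$$

The orthogonal substitution $v_j=Q_j(\omega)\cdots Q_1(\omega)\tilde v_j$ turns $M$ into $P\otimes I$. Here $P$ is tridiagonal, with diagonal entries $3$ and off-diagonal entries $-\rho$. It is positive definite near $\rho=1$, and its inverse $G$ has $G_{0\ell}=\rho^\ell/\det P>0$.

For $b=(e,0,\dots,0,\mp e')$ we obtain

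$$-b^{\mathrm T}M^{-1}b=-G_{00}-G_{\ell\ell}\pm2G_{0\ell}\;e'^{\mathrm T}Q_\ell(\omega)\cdots Q_1(\omega)e.$$

Take $w=2G_{0\ell}$, choose the sign, and multiply by a nonnegative constant. ∎

From now on, $h(s)=\sqrt{1+s}-1$.

**Claim 3.** *Let $\psi_\varepsilon(s)$ be analytic near $0$. Suppose that, as $\varepsilon\downarrow0$, its Taylor coefficients of orders $1,\dots,K$ tend to those of a positive multiple of $h$. Then, for small $\varepsilon$, some function of $u$ alone that is representable of size $K(m+1)$ equals $\psi_\varepsilon(u/\varepsilon)+O(u^{K+1})$.*

**Proof.** Let $c(\gamma)=\big((-1)^{j-1}\gamma^{-j-1}\big)_{j=1}^K$ be the coefficient vector of $-1/(\gamma+s)$. We have

$$h(s)=\frac1\pi\int_1^\infty\sqrt{\gamma-1}\,\Big(\frac1\gamma-\frac1{\gamma+s}\Big)\,d\gamma.$$

The vectors $c(\gamma)$, $\gamma>1$, span $\mathbf R^K$. So a nonzero linear functional that is nonnegative on all of them is positive on the coefficient vector of $h$. That vector therefore lies in the interior of the convex cone they generate.

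For small $\varepsilon$, Carathéodory's theorem now expresses the coefficient vector of $\psi_\varepsilon$ as a nonnegative combination of $K$ vectors $c(\gamma)$. Constants can be added freely, and

$$-\frac1{\gamma+u/\varepsilon}=-\varepsilon\,(M^{-1})_{11},\qquad M=\begin{pmatrix}1+\varepsilon\gamma&\lambda^{\mathrm T}\\ \lambda&I\end{pmatrix},$$

is representable of size $m+1$. ∎

**Proof of Theorem 4.**

*Step 1: two representable functions.* Put $K=N+1$, $\ell=2K$, $s=u/\varepsilon$, and

$$t=\omega_{m-1}^{\,K},\qquad F=\sum_{i=1}^{m-2}(\omega_{i+1}-\omega_i^N)^2.$$

Since $N$ is odd, Claim 1 shows that each monomial in $t$, $t^2$ and $F$ is a multiple of an entry of a word of length $\ell$ and width at most $4^m$. For $\omega_{i+1}\omega_i^N$, multiply entries of lengths $1$ and $\ell-1$. By Claim 2, the functions

$$\alpha_1(u)+w(u)\,t\qquad\text{and}\qquad\alpha_2(u)+w(u)(F+t^2-t)$$

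are representable, for some $\alpha_1,\alpha_2$ that do not depend on $\varepsilon$.

Put $H=2w(0)/\varepsilon$ and apply Claim 3 to the two functions

$$w(\varepsilon s)h(s)-\alpha_1(\varepsilon s),$$

$$w(\varepsilon s)\big(h(s)-s\big)-\alpha_2(\varepsilon s)-H\big(\sqrt{1-\varepsilon s}-1\big)+\delta\varepsilon s^K.$$

In both cases the coefficients of positive order tend to those of $w(0)h$. Fix a sufficiently small $\varepsilon$. By addition we obtain representable functions $\Gamma_1,\Gamma_2$, of size at most $N$ times a constant depending on $m$, such that

$$\Gamma_1=w\,(t+h)+O(s^{K+1}),$$

$$\Delta:=\Gamma_2+H(\rho-1)=w\,(F+t^2-t+h-s)+\delta\varepsilon s^K+O(s^{K+1}).$$

The remainders are analytic functions of $s$ alone. Since $s=2h+h^2$, we have $t^2-t+h-s=-(t+h)(1+h-t)$. Therefore

$$\Delta=-(1+h-t)\,\Gamma_1+W,\qquad W=wF+s^K\big(\delta\varepsilon+O(s)\big),\tag{8}$$

where the last bracket is analytic in $\lambda$.

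*Step 2: the Lagrangian.* For a representable $\Gamma$ and a scalar $y$, introduce a new vector $v$ and write

$$[\Gamma;y]=ay^2+2y\,b^{\mathrm T}v+v^{\mathrm T}Mv=y^2\Gamma+\big|M^{1/2}(v+yM^{-1}b)\big|^2.$$

Let $y\in\mathbf R$, $z\in\mathbf R^{m-1}$ and $\lambda'=(\lambda_1,\dots,\lambda_{m-1})$. Using a separate vector $v$ in each bracket, define

$$\mathcal L=[\Gamma_1;y]+[\Gamma_2;1]+\sum_{i=1}^{m-1}[\Gamma_2;z_i]+H\big(\lambda_m-1+2z^{\mathrm T}\lambda'-(\lambda_m+1)|z|^2\big).$$

Let $x$ collect $y$, $z$ and all the vectors $v$. There are at most $c_mN$ variables, and we reach exactly $n$ by adding squares of new variables to $\mathcal L$.

The function $\mathcal L$ is quadratic in $x$ and affine in $\lambda$. Thus

$$\mathcal L=f(x)+(\lambda-\lambda^0)^{\mathrm T}\phi(x)$$

with quadratic $f,\phi_1,\dots,\phi_m$. This is our problem. The point $x^0$ has $y=1$ and $z=0$, and its other coordinates minimize $\mathcal L$ at $\lambda=\lambda^0$.

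*Step 3: a normal form.* Put $\zeta=1-\Gamma_2/H$ and $\chi=(\rho+\zeta)/(\lambda_m+\zeta)$. Both equal $1$ at $\lambda^0$, and $H(\rho-\zeta)=\Delta$. Apart from the positive squares displayed in Step 2, $\mathcal L$ equals

$$y^2\Gamma_1+H\big(\lambda_m-\zeta+2z^{\mathrm T}\lambda'-(\lambda_m+\zeta)|z|^2\big)
=y^2\Gamma_1+\chi\Delta-H(\lambda_m+\zeta)\Big|z-\frac{\lambda'}{\lambda_m+\zeta}\Big|^2.\tag{9}$$

The last term supplies $m-1$ negative squares.

At $\lambda^0$ we have $\partial\Gamma_1/\partial s=w(0)/2\ne0$. We may therefore use $(\Gamma_1,\omega_1,\dots,\omega_{m-1})$ as coordinates for $\lambda$. Write $\chi W=W_0+\Gamma_1W_1$, where $W_0$ depends only on $\omega_1,\dots,\omega_{m-1}$. Since $W$ vanishes to second order, $W_1(\lambda^0)=0$. By (8),

$$y^2\Gamma_1+\chi\Delta=\Gamma_1Y+W_0,\qquad Y=y^2-\chi(1+h-t)+W_1.$$

The function $Y$ can replace $y$ as a coordinate. The product $\Gamma_1Y$ supplies one positive and one negative square.

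On $\Gamma_1=0$ we have $s=-2t+O(t^2)$. As $K$ is even, it follows that

$$W_0=U_1F+\delta\,U_2\,\omega_{m-1}^{K^2},$$

with positive analytic functions $U_1,U_2$. Take the coordinates $\tau=\omega_1$ and $\xi_i=\omega_{i+1}-\omega_i^N$, so that $F=|\xi|^2$. The Hessian of $W_0$ in $\xi$ is positive definite. At $\xi=0$ we have $\omega_{m-1}=\tau^{N^{m-2}}$, and hence

$$W_0=\delta\,U_2\,\tau^{D_N},\qquad\nabla_\xi W_0=O\big(\tau^{N^{m-2}(K^2-1)}\big).$$

Minimization in $\xi$ changes the value by a quantity of the order of $|\nabla_\xi W_0|^2$, which is $o(\tau^{D_N})$. When $m=2$ there is no $\xi$.

By the Morse lemma with parameters and a rescaling of $\tau$, there are analytic coordinates centred at $(x^0,\lambda^0)$ in which

$$\mathcal L=|\xi^+|^2-|\xi^-|^2+\delta\tau^{D_N},\qquad\xi^-\in\mathbf R^m.\tag{10}$$

*Step 4: return to the constrained problem.* By (10), $f$, $\nabla f$ and $\phi$ vanish at $x^0$. The kernel of $\nabla^2\mathcal L$ is the tangent line to the $\tau$-axis. On that axis $z=\lambda'/(\lambda_m+\zeta)$ and $d\omega_1/d\tau\ne0$, so the tangent has a nonzero $z_1$-component. A linear dependence $\sum_i\nu_i\nabla\phi_i(x^0)=0$ would put $(0,\nu)$ in the kernel. Hence the constraint gradients are independent.

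Choose coordinates $(\phi,\eta)$ for $x$, and write $f=f_0(\eta)+\phi^{\mathrm T}f_1(\phi,\eta)$. Then

$$\mathcal L=f_0(\eta)+\phi^{\mathrm T}\tilde\lambda,\qquad\tilde\lambda=\lambda-\lambda^0+f_1.$$

The second term has signature $(m,m)$. Comparison with (10) shows that $\nabla^2f_0(0)$ is positive semidefinite with nullity one. This proves (i).

After a further change of coordinates, $f_0=|\eta'|^2+\psi(\tau')$. Along the $\tau$-axis of (10) we have $\nabla\mathcal L=O(\tau^{D_N-1})$, so $\eta'$, $\phi$ and $\tilde\lambda$ are $O(\tau^{D_N-1})$. Since the axis is a regular curve, $d\tau'/d\tau\ne0$. Moreover $\psi(\tau')=\delta\tau^{D_N}+O(\tau^{2D_N-2})$. As $D_N$ is even, we may rescale $\tau'$ so that, on the feasible manifold,

$$f=|\eta'|^2+\delta\,\tau'^{\,D_N}.\tag{11}$$

Here $\Lambda=\{0\}$, and every sign vector covers $0$. By (6), the point $x'$ in (5) is feasible. Combining (5) and (11) as in Corollary 2, we find that near $x^0$,

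$$p(x)\ge C\delta\,|x-x^0|^{D_N}\tag{12}$$

for a suitable $C>0$. On the feasible curve $\eta'=0$ we have $p=\mu\delta\tau'^{\,D_N}$. These two facts prove (ii) and (iii).

For (iv), let the curve have degree $e$ and satisfy $p(x(t))<0$ for small $t>0$. For such $t$, the function $p(x(t))$ is a nonzero polynomial of degree at most $2e$. By (12) it vanishes to order at least $D_N$. Hence $2e\ge D_N$.

Finally, for $n\ge3c_m$ take the largest odd $N\le n/c_m$. Then $D_N\ge N^m\ge(n/(3c_m))^m$. By (ii) and (iii), both equivalences of Theorem 3 fail at orders below $D_N$. Theorem 3 supplies the matching upper bound. ∎

**Remark.** Chains such as $\omega_{i+1}=\omega_i^N$ are the classical source of large exponents for polynomials of high degree [11]. Our task was to obtain their effect from $m+1$ quadratics, with a factor of order $n$ from every constraint. Claim 1 is a local form of the quantum signal processing construction of Low, Yoder and Chuang [12]; see also [7] for its linearization at zero phases.

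## 5. Concluding remarks

The characterization in [4] has been sharpened in two respects. The number of programs it needs is governed by the dimension of the multiplier set. For quadratic data with a fixed number $m\ge2$ of active constraints, those programs must in the worst case be examined to order $\Theta(n^m)$.

The lower bounds of Section 2 concern the programs $P(\sigma)$ in the original variables. Slack variables give a single program, in $n+m$ variables. Our bounds on the worst case of $\beta(\Lambda)$ differ by a factor of order $r\log r$, and we have not optimized the dependence of $c_m$ on $m$.

Theorem 4 also limits what a descent method can promise. Even with two quadratic constraints whose gradients are independent, searching along polynomial curves of a fixed degree does not yield initial descent from every non-minimizer.
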